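# Universally Optimal Batches of Approximate Shortest Paths, Spanning Trees, and Minimum Cuts in the HYBRID Distributed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hybrid model, a node may send unlimited data to its neighbors and a few short messages per round to arbitrary nodes. Chang, Hecht, Leitersdorf, and Schneider showed that $k$ network-wide aggregates cost $\tilde\Theta(\mathcal{NQ}_k)$ rounds, where $\mathcal{NQ}_k$ is the *neighborhood quality* of the graph. They also showed that one Minor-Aggregation algorithm can be simulated with polylogarithmic overhead. We ask what it costs to run $k$ such algorithms at once.

We answer this on every graph, for polynomially bounded $k$ and up to polylogarithmic factors. The cost is a new parameter, the *linkage quality* $\mathcal{LQ}_k$. A batch of $k$ instances takes $\tilde\Theta(\mathcal{LQ}_k)$ rounds for $(1+\varepsilon)$-approximate shortest paths with constant $\varepsilon$, minimum spanning tree (including its total weight), connectivity verification, and minimum cut. The algorithms do not know the topology, and only the one for minimum cut is randomized. The lower bounds hold for randomized algorithms that know the topology. Both bounds extend to networks whose nodes have different global capacities, possibly zero, where they are nontrivial already for one instance.

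In the standard model, the two parameters agree up to a factor linear in the treewidth, but $\mathcal{NQ}_k=1$ and $\mathcal{LQ}_k=\Theta(\sqrt k)$ can occur together. We also determine the complexity of ordinary $k$-source shortest paths, with constant stretch strictly between 1 and 3, on grids of fixed dimension at least three. Neighborhood quality does not capture it.

## 1 Introduction

Many networks offer fast links between nearby devices together with a slow shared infrastructure that reaches everyone. The Hybrid model [AHKSS20] describes such networks. An algorithm for it is *universally optimal* if, on every graph, it is within polylogarithmic factors of the best algorithm built for that graph.

Chang, Hecht, Leitersdorf, and Schneider [CHLS24] gave the first such algorithms. Three of their results are our starting point.

- Computing $k$ aggregates over the whole network takes $\tilde\Theta(\mathcal{NQ}_k)$ rounds.
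- A round of the Minor-Aggregation model, which aggregates over each component of a subgraph, takes $\tilde O(1)$ rounds.
- By scheduling $k$ shortest path computations on a skeleton graph, distances to $k$ sources can be approximated in $\tilde O(\sqrt k)$ rounds.

The second result makes a single instance of many global problems easy on all graphs. A network, however, may need routes for $k$ traffic classes, the nearest replica of each of $k$ services, or a connectivity test under $k$ failure scenarios. Then the topology matters again.

> *On a given hybrid network, how long does it take to run $k$ Minor-Aggregation algorithms simultaneously, and can the problems they solve be solved faster by other means?*

### 1.1 Our Contribution

Neighborhood quality asks for a radius $t$ such that the ball around any one node can receive $k$ messages in $t$ rounds. Our parameter $\mathcal{LQ}_k$ asks that the neighborhood of a *set* of nodes can receive $k$ messages *per member*, whenever the members are the starting points of disjoint paths that each travel distance $t$.

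We prove that this parameter answers the question. Table 1 compares the results.

| Reference | Task | Rounds | Notes |
|---|---|---|---|
| [CHLS24] | $k$ network-wide aggregates | $\tilde\Theta(\mathcal{NQ}_k)$ | universal |
| [CHLS24], repeated | $k$ Minor-Aggregation rounds | $\tilde O(k)$ | deterministic |
| [ALHZG22] | part-wise aggregation, $k$ parts per node | $\tilde O(k)$ | global mode only |
| [CHLS24] | $k$ sources, common weights | $\tilde O(\sqrt k)$ | randomized; stretch $3+\varepsilon$, or $1+\varepsilon$ for random sources |
| Theorems 1, 2, 4 | the tasks of rows 2 and 3 | $\tilde\Theta(\mathcal{LQ}_k)$ | universal, deterministic |
| Theorems 3, 4 | $k$ weight functions or $k$ source sets, stretch $1+\varepsilon$ | $\tilde\Theta(\mathcal{LQ}_k)$ | universal, deterministic |
| Theorems 3, 4 | $k$ instances of MST, connectivity, minimum cut | $\tilde\Theta(\mathcal{LQ}_k)$ | universal; minimum cut is randomized |

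*Table 1: Results in the standard model, for constant $\varepsilon$. Here $\mathcal{NQ}_k/2\le\mathcal{LQ}_k\le\lceil\sqrt k\rceil$.*

### 1.2 Notations

The graph $G=(V,E)$ is undirected and connected, with $n\ge3$ nodes and hop diameter $D$. We write $\operatorname{hop}$ for unweighted distance in $G$, and $B_t(A)$ for the set of nodes within $t$ hops of $A$. The *weak diameter* of a set is the largest hop distance between two of its members.

Weights are positive integers. Both the weights and $k$ are at most $n^{O(1)}$. An $\alpha$-approximation of a value $z$ is a number in $[z,\alpha z]$. Tildes hide factors polylogarithmic in $n$.

### 1.3 Models

Communication is synchronous. In each round, adjacent nodes exchange messages of any size. In addition, node $v$ has $c(v)$ *ports*, where $0\le c(v)\le n^{O(1)}$. Each port can send and receive $O(\log n)$ global messages of $O(\log n)$ bits per round. Excess messages are dropped by a fixed rule; our algorithms never cause this. We write $c(U)=\sum_{v\in U}c(v)$.

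The address of a port consists of the $O(\log n)$-bit identifier of its node and an index. A node can write only to addresses it has learned. Initially it knows $n$, $k$, its own capacity, the identifiers of itself and its neighbors, and its own input, which includes the data on its incident edges.

The *standard model* is the case $c\equiv1$, called $\mathsf{Hybrid}_0$ in [CHLS24]. Capacities in $\{0,1\}$ describe a network in which only some *gateways* reach the global infrastructure. Results hold for every $c$ unless stated otherwise.

### 1.4 Problems

**Definition 1.1 ($k$-layer aggregation).** Let $\hat G$ be a graph on $V\times[k]$ in which every edge joins copies of equal or adjacent nodes of $G$. Every copy $(v,j)$ holds an $\tilde O(1)$-bit value. Node $v$ knows the values and incident edges of its copies. For each of its copies, it must learn the aggregate of the values in that copy's component, under a given associative and commutative operator.

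This includes part-wise aggregation with at most $k$ connected parts per node [ALHZG22].

**Minor-Aggregation** [ZGYHS22, GZ22]. In a round of this model, some edges of $G$ choose to be contracted, forming supernodes. Each node proposes a value and learns the aggregate over its supernode. Each edge between two supernodes then sees both aggregates and proposes a value to each side. Finally, each node learns the aggregate of the values proposed to its supernode. All values have $\tilde O(1)$ bits.

We also allow calls to the *Euler oracle* [RGHZL22; CHLS24, Definition 8.4]. Its input is a subgraph, with all degrees even, of $G$ extended by $\tilde O(1)$ virtual nodes. An edge is known to its real endpoints, or to everyone if it has none. The oracle orients the edges so that indegree equals outdegree everywhere.

**Batches.** A *batch* consists of $k$ instances on $G$ of one of the following problems.

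- *Shortest paths.* Instance $j$ has weights $\omega_j$ and a nonempty source set $S_j$, whose members know that they belong to it. Each node outputs its $\omega_j$-distance to $S_j$.
- *MST.* Instance $j$ has weights $\omega_j$. Each node outputs its incident edges in a minimum spanning tree and the total weight of that tree.
- *Connectivity.* Instance $j$ has a spanning subgraph $H_j$. Each node outputs whether $H_j$ is connected.
- *Minimum cut.* Instance $j$ has weights $\omega_j$. Each node outputs the minimum cut value.

The ordinary $k$-source problem, $k$-SSP, is the shortest paths batch with common weights and singleton source sets.

**Universal optimality.** We use the definition of [HWZ21, CHLS24]. The competing algorithm knows $G$, $c$, $k$, and all identifiers. It is charged its worst-case time over the remaining input, and at least one round. It must solve the whole batch with probability at least $2/3$.

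### 1.5 Further Related Work

In the CONGEST model, single instances of these problems are governed by the shortcut quality of Ghaffari and Haeupler [GH16]. Haeupler, Wajc, and Zuzic [HWZ21] proved the matching universal lower bound by finding, in every graph, a gadget for the disjointness reductions of Das Sarma et al. [DHK+12]. We follow that plan, although both our parameter and our gadget construction are different.

Anagnostides et al. [ALHZG22] introduced congested part-wise aggregation and studied it through layered graphs. Recent work on a single spanning tree computation in Hybrid includes [HKI26]. We know of no earlier universal bound for batches of these graph problems.

Several ingredients have precedents. Borrowing the bandwidth of nearby nodes, and simulating Hybrid by two parties, are ideas of Kuhn and Schneider [KS20]. PRAM simulation in hybrid networks appears in [FHS20]. Our cells are modeled on Frederickson's divisions of planar graphs [Fre87].

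### 1.6 Roadmap

Section 2 states the results. Section 3 defines and studies linkage quality. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 treats $k$-SSP on grids.

## 2 Technical Overview

Call $A\subseteq V$ *$t$-escaping* if there are node-disjoint paths $(P_a)_{a\in A}$ such that $P_a$ starts at $a$ and ends at hop distance at least $t$ from $a$. Then $\mathcal{LQ}_k$ is the least $t$ such that $c(B_t(A))\ge k|A|/t$ for every $t$-escaping set $A$.

### 2.1 Universally Optimal Minor-Aggregation

**Theorem 1 (Aggregation).** *The $k$-layer aggregation problem can be solved deterministically in $\tilde O(\mathcal{LQ}_k)$ rounds.*

**Theorem 2 (Simulation).** *Any $k$ algorithms on $G$, each using at most $\tau$ Minor-Aggregation rounds and Euler oracle calls, can be executed together in $\tilde O(\tau\cdot\mathcal{LQ}_k)$ rounds. The simulation uses no randomness of its own.*

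We partition the edges into cells of small weak diameter. Only nodes shared between cells need global communication. By Menger's theorem, the condition defining $\mathcal{LQ}_k$ lets us choose so few shared nodes that nearby ports can carry $k$ messages for each of them. The same cells serve all instances.

### 2.2 Universally Optimal Batches

**Theorem 3 (Upper bounds).** *A batch of MST or connectivity can be solved deterministically in $\tilde O(\mathcal{LQ}_k)$ rounds. A batch of minimum cut can be solved exactly in $\tilde O(\mathcal{LQ}_k)$ rounds with high probability. For $\varepsilon\in(0,1]$, a batch of shortest paths can be $(1+\varepsilon)$-approximated deterministically in $\tilde O(\mathcal{LQ}_k/\varepsilon^2)$ rounds.*

**Theorem 4 (Lower bounds).** *On every network $(G,c)$, each of the following tasks requires $\Omega(\mathcal{LQ}_k/\log^2n)$ rounds for success probability $2/3$. This holds even if $G$, $c$, and all identifiers are known, and even if numerical answers may be $\alpha$-approximate for any $\alpha\le n^{O(1)}$.*

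1. *A batch of shortest paths with one common, known source and varying weights.*
2. *A batch of shortest paths with common, known weights and varying source sets.*
3. *A batch of connectivity, of MST, or of minimum cut.*
4. *The $k$-layer aggregation problem for OR, with $\hat G$ consisting of $k$ copies of a known subgraph of $G$.*

The difficulty is that a set violating the definition of $\mathcal{LQ}_k$ provides only scattered paths. A reduction needs paths that run between two connected sets and avoid them in between. We obtain these from a random clustering and an averaging argument over a spanning forest of the clusters.

### 2.3 Comparison with Neighborhood Quality

**Theorem 5 (Treewidth).** *In the standard model, a graph of treewidth $w$ satisfies*
$$\mathcal{NQ}_k/2\le\mathcal{LQ}_k\le11(w+1)\,\mathcal{NQ}_k.$$
*A minor-closed class satisfies $\mathcal{LQ}_k=\tilde O(\mathcal{NQ}_k)$ for all its connected members and all $k$ if and only if it has bounded treewidth.*

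By Theorems 3 and 5, $(1+\varepsilon)$-approximate $k$-SSP takes $\tilde O(\mathcal{NQ}_k/\varepsilon^2)$ rounds in the standard model on graphs of polylogarithmic treewidth. For constant $\varepsilon$, this matches the lower bound of [CHLS24, Theorem 11]. No such upper bound holds on general graphs.

**Theorem 6 ($k$-SSP on grids).** *Fix $d\ge3$ and $1<\alpha<3$, and let $k\le n$. In the standard model, $\alpha$-approximate weighted $k$-SSP on the grid $[m]^d$, with $n=m^d$, has round complexity*
$$\tilde\Theta\big(\min\{\sqrt k,\ n^{1/(d+1)}\}\big).$$

On these grids, $\mathcal{NQ}_k=\Theta(k^{1/(d+1)})$ [CHLS24, Theorem 16].

Our results have two limits. First, $\mathcal{LQ}_k$ is not always a lower bound for ordinary $k$-SSP, as Theorem 6 shows for $k=n$. We do not determine the complexity of that problem on every graph. Second, the MST lower bound uses the total weight as an output. Without it, the problem is trivial on a tree.

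## 3 The Graph Parameter Linkage Quality

**Definition 3.1 (Linkage quality).**
$$\mathcal{LQ}_k(G,c)=\min\Big\{t\in\mathbb Z_{\ge1}:\ c(B_t(A))\ge\frac{k|A|}{t}\ \text{ for every $t$-escaping set }A\Big\}.$$

For comparison, $\mathcal{NQ}_k$ is the smaller of $D$ and the least $t$ such that $|B_t(v)|\ge k/t$ for all nodes $v$.

For $r\le t$, we can *truncate* an escape path $P_a$ at its first node at distance $r$ from $a$. The truncated path lies in $B_r(a)$. In particular, a $t$-escaping set is $r$-escaping. Hence the condition in Definition 3.1 holds for every $t\ge\mathcal{LQ}_k$. No nonempty set is $(D+1)$-escaping, so $\mathcal{LQ}_k\le D+1$.

### 3.1 Graph Division Depending on $\mathcal{LQ}_k$

We use two known deterministic tools.

- **Network decomposition** [RG20], applied to the power graph $G^r$. In $\tilde O(r)$ rounds of local communication, one can partition $V$ into clusters of weak diameter $\tilde O(r)$ and color them with $\chi=O(\log n)$ colors. Clusters of equal color are more than $r$ hops apart.
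- **Virtual tree** [CHLS24, Lemma 4.3]. On a connected graph in the standard model, one can build in polylogarithmically many rounds a rooted virtual tree on all nodes, of constant degree and logarithmic depth. Tree neighbors know each other's addresses.

Consider a partition of $E$ into nonempty *cells*. A node *belongs* to a cell if it is incident to one of the cell's edges. It is *shared* if it belongs to at least two cells. A *shared copy* is a pair $(v,j)$ with $v$ shared and $j\in[k]$.

**Lemma 3.2 (Division).** *There is a deterministic $\tilde O(\mathcal{LQ}_k)$-round algorithm with one of two outcomes, on which all nodes agree. Either $D=\tilde O(\mathcal{LQ}_k)$ and all nodes know $G$, or it computes an integer $t\le2\mathcal{LQ}_k$, a virtual tree on all ports, and cells with these properties.*

1. *The nodes of each cell have weak diameter $\tilde O(t)$ and include a shared node.*
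2. *Each node belongs to at most $\chi$ cells.*
3. *Each shared copy $(v,j)$ is assigned to a port within $\tilde O(t)$ hops of $v$, and each port is assigned at most $\chi t$ copies.*

*Proof.* We try $t=1,2,4,\dots$, spending $\tilde O(t)$ rounds on each trial.

Compute a network decomposition with $r=2t+2$. For each cluster $C$, put $U_C=B_{t+1}(C)$. These sets are disjoint within a color, so each node lies in at most $\chi$ of them. Their weak diameter is at most a known bound $R=\tilde O(t)$.

In $R+1$ rounds, each node either sees the whole graph or learns that $D>R$. Thus all nodes can decide whether $D\le R$. If so, we stop with the first outcome. Assume from now on that $D>R$.

**Local cuts.** Let $\Sigma_C$ be the set of nodes at distance exactly $t+1$ from $C$. It is nonempty, since $U_C\ne V$. Using local communication, compute a minimum node set $X_C$ meeting all paths from $B_1(C)$ to $\Sigma_C$ in $G[U_C]$. Then $X_C\ne\emptyset$. Call $C$ *good* if
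$$k|X_C|\le t\cdot c(U_C).\tag{1}$$

By Menger's theorem, there are $|X_C|$ disjoint paths from $B_1(C)$ to $\Sigma_C$. Their starting nodes form a $t$-escaping set $A$ with $B_t(A)\subseteq U_C$. Therefore every cluster is good once $t\ge\mathcal{LQ}_k$.

**Agreement.** Some nodes may be far from all ports, so agreeing that all clusters are good needs an argument. Call a node *satisfied* if its cluster is good. By (1), a satisfied node has a port within $R$ hops.

Join two ports if their nodes are within $2R+1$ hops. A local round in this port graph costs $2R+1$ rounds in $G$, so we can build a virtual tree on each of its components in $\tilde O(t)$ rounds. A component is *clean* if all nodes within $R+1$ hops of its ports are satisfied. Each component tests this using its tree. A clean component announces success to the set $N$ of nodes within $R$ hops of its ports.

We claim that $N=V$. Let $u$ be adjacent to a node of $N$. Then $u$ is satisfied, so it has a port within $R$ hops. That port is within $2R+1$ hops of the component and hence belongs to it. So $u\in N$, and the claim follows because $G$ is connected.

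Thus, if some component is clean, then all nodes hear the announcement, all clusters are good, and this component contains all ports. Conversely, if all clusters are good, then a port exists and its component is clean. If nothing is announced, all nodes start the next trial. We stop with $t\le2\mathcal{LQ}_k$.

**Cells.** Let $Y_C$ consist of $X_C$ and all nodes reachable from $B_1(C)\setminus X_C$ in $G[U_C]-X_C$. Then $B_1(C)\subseteq Y_C\subseteq U_C$. A node of $Y_C\setminus X_C$ is not in $\Sigma_C$. All its neighbors therefore lie in $U_C$, and hence in $Y_C$.

Order the clusters by their least identifier. Put each edge into the cell of the first cluster $C$ for which $Y_C$ contains both endpoints. Such a cluster exists because $B_1(C)\subseteq Y_C$. Property 2 and the diameter bound follow from $Y_C\subseteq U_C$. No cell contains all nodes, so by connectivity each cell has a shared node.

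Let $v$ be shared, and let $C$ give the first cell to which $v$ belongs. Some edge $vu$ lies in a later cell, so $u\notin Y_C$. This forces $v\in X_C$.

By (1), we can distribute $X_C\times[k]$ over the ports of $U_C$ with at most $t$ pairs per port. Each shared node uses the assignment of its first cell. This gives property 3. These last steps need only local communication within the sets $U_C$. ∎

### 3.2 Properties of $\mathcal{LQ}_k$

**Lemma 3.3.** *In the standard model, $\mathcal{NQ}_k/2\le\mathcal{LQ}_k\le\lceil\sqrt k\rceil$.*

*Proof.* The truncated paths of a $t$-escaping set $A$ give $|B_t(A)|\ge t|A|$. This proves the upper bound.

Now let $t=\mathcal{LQ}_k$. If every singleton is $t$-escaping, then $\mathcal{NQ}_k\le t$. Otherwise some node is within $t$ hops of all others, and $\mathcal{NQ}_k\le D\le2t$. ∎

The gap can be as large as these bounds allow. Take $k$ cliques of size $k$ in a row, with consecutive cliques joined by perfect matchings. Then $\mathcal{NQ}_k=1$. For $t<k$, the first clique $A$ is $t$-escaping and $|B_t(A)|=k(t+1)$. Hence $\mathcal{LQ}_k=\Theta(\sqrt k)$.

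### 3.3 Special Graph Families

**Lemma 3.4 (Grids).** *In the standard model, the grid $[m]^d$ of fixed dimension has $\mathcal{LQ}_k=\Theta(\min\{\sqrt k,m\})$.*

*Proof.* The upper bound follows from Lemma 3.3 and $\mathcal{LQ}_k\le D+1$. For $t<m$, parallel lines show that $A=\{1\}\times[t]^{d-1}$ is $t$-escaping. Since $|B_t(A)|\le(2t)^d$, the defining condition requires $t^2\ge k/2^d$. ∎

For an example with gateways, give $[m]^3$ one port in each aligned block of side $\ell$, where $\ell$ divides $m$ and $\ell^{3/2}\le m$. For $\ell\le t<m$, the set $A$ above has $t^2$ members and $O(t^3/\ell^3)$ ports within distance $t$. Conversely, for even $t\ge6\ell$, the paths of any $t$-escaping set $A$, truncated at $t/2$, meet at least $|A|t/(2\ell^3)$ blocks, all inside $B_t(A)$. So $\mathcal{LQ}_1=\Theta(\ell^{3/2})$. A single MST therefore takes $\tilde\Theta(\ell^{3/2})$ rounds, although every node is within $3\ell$ hops of a gateway.

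*Proof of Theorem 5.* The lower bound is Lemma 3.3. Put $q=\mathcal{NQ}_k$. If $q=D$, the upper bound follows from $\mathcal{LQ}_k\le D+1$. Otherwise every ball of radius $q$ has at least $k/q$ nodes. Set
$$r=2(w+1)(4q+1),\qquad t=r+q\le11(w+1)q.$$

Let $A$ be a nonempty $t$-escaping set, and truncate its paths at distance $r$. Choose a maximal set $Z\subseteq B_r(A)$ with pairwise distances greater than $2q$. The balls of radius $q$ around $Z$ are disjoint, so $|B_t(A)|\ge|Z|k/q$.

In a rooted tree decomposition of width $w$, mark one bag containing each node of $Z$. Close the marked bags under lowest common ancestors, as in [FLMS12]. At most $2|Z|$ bags are marked, and each component of unmarked bags is adjacent to at most two marked bags. Let $X$ be the union of the marked bags. Then $Z\subseteq X$, we have $|X|\le2(w+1)|Z|$, and each component of $G-X$ has at most $2(w+1)$ neighbors in $X$.

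Suppose that a path $P_a$ avoids $X$. Each of its nodes is within $2q$ hops of $Z$, and hence within $2q$ hops of a neighbor of the component containing $P_a$. So $P_a$ is covered by $2(w+1)$ balls of radius $2q$. The function $\operatorname{hop}(a,\cdot)$ takes at most $4q+1$ values on each ball, for a total of at most $r$. But it takes $r+1$ values on $P_a$, a contradiction.

Thus every path meets $X$, and $|A|\le2(w+1)|Z|$. It follows that
$$|B_t(A)|\ge\frac{k|A|}{2(w+1)q}\ge\frac{k|A|}{t}.$$

Finally, a minor-closed class of unbounded treewidth contains all square grids [RS86]. On these, $\mathcal{LQ}_n=\Theta(n^{1/2})$ by Lemma 3.4, whereas $\mathcal{NQ}_n=\Theta(n^{1/3})$. ∎

## 4 Universally Optimal Minor-Aggregation and Its Applications

We first run Lemma 3.2. In its first outcome, every task below can be solved by collecting the input in $O(D)$ rounds. We therefore assume the second outcome. All cells can then, in parallel, collect their data, compute on it, and inform their nodes in $\tilde O(t)$ rounds.

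### 4.1 Basic Tools

**Lemma 4.1 (Computing on shared copies).** *Suppose that each of the $N$ shared copies holds $\tilde O(1)$ input bits. Consider a deterministic CRCW PRAM algorithm with $\tilde O(N)$ processors and memory and $\tilde O(1)$ steps, which returns $\tilde O(1)$ bits to each shared copy. It can be executed deterministically in $\tilde O(t)$ rounds.*

*Proof.* Inputs and outputs travel locally between the copies and their assigned ports. Let $p$ be the number of ports, so that $N\le\chi tp$.

Using subtree sizes in the virtual tree, the ports number themselves in preorder and learn the addresses of their predecessors and successors. Pointer doubling gives each port the addresses at all offsets $\pm2^i$. The first $2^{\lfloor\log p\rfloor}$ ports now form a hypercube. Each remaining port hands its data to the port at offset $-2^{\lfloor\log p\rfloor}$.

Each hypercube vertex hosts $\tilde O(t)$ processors and memory cells. By the standard simulation, one PRAM step reduces to a constant number of sorts and segmented prefix computations on the requests and memory cells. With $\tilde O(t)$ items per vertex, each takes $\tilde O(t)$ rounds, using bitonic sorting on blocks [Lei92]. Each port sends and receives at most one message per hypercube edge per round. ∎

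### 4.2 Solving $k$-Layer Aggregation

*Proof of Theorem 1.* Assign an edge of $\hat G$ between copies of distinct nodes $u,v$ to the cell of $uv$. Assign the values of the copies of $v$, and the edges among those copies, to the first cell of $v$.

For each cell, consider the copies of its nodes together with the edges assigned to it. Call the components of this graph *pieces*. A piece without a shared copy is an entire component of $\hat G$, and the cell computes its aggregate directly.

In every other piece, choose one shared copy as its representative. The representative stores the aggregate of those values in the piece that are assigned to this cell, if there are any. Every shared copy in the piece stores a pointer to the representative. Each shared copy now holds at most $\chi$ pointers and $\chi$ partial aggregates, and each value is counted once.

A path in $\hat G$ can change cells only at a shared copy. Hence two shared copies are connected in $\hat G$ exactly when they are connected in the undirected graph of pointers.

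The pointer graph has at most $\chi N$ edges. Its components can be found by a deterministic PRAM algorithm with linearly many processors in logarithmic time [SV82]. Sorting by component then combines the partial aggregates. Lemma 4.1 executes this in $\tilde O(t)$ rounds. Finally, each representative informs its piece. ∎

### 4.3 Implementation of the Euler Oracle

**Lemma 4.2.** *Any $k$ calls to the Euler oracle can be answered together, deterministically, in $\tilde O(\mathcal{LQ}_k)$ rounds.*

*Proof.* A real edge stays in its cell. Assign an edge with one real endpoint to the first cell of that endpoint. Assign all edges between virtual nodes to the first cell of the node with least identifier, which is found by Theorem 1.

For each instance and each cell, pair up the assigned edges at every real or virtual node, leaving at most one unpaired. This splits the edges into closed and open trails. Orient each closed trail consistently.

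A real node that is not shared has all its edges in one cell, and its degree is even. Thus open trails end only at shared or virtual nodes. Each such node is the end of at most one trail per instance and cell.

Store an open trail of instance $j$ as a single edge at a shared copy $(v,j)$. Take $v$ to be a real end of the trail if there is one, and otherwise any shared node of the cell. There are $\tilde O(1)$ virtual nodes, so each shared copy stores $\tilde O(1)$ edges.

In each instance, the stored edges form a multigraph with even degrees. These multigraphs can be given Eulerian orientations by a deterministic PRAM algorithm with near-linear work and polylogarithmic time [AV84]. Apply Lemma 4.1, and orient each open trail like its stored edge. Every node is then balanced.

The orientations of the edges between virtual nodes comprise $\tilde O(1)$ bits per instance. We broadcast them by Theorem 1, with $\hat G$ consisting of $k$ copies of $G$. ∎

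*Proof of Theorem 2.* Let each edge be simulated by its endpoint with smaller identifier. In a given round, let layer $j$ of $\hat G$ consist of the edges contracted by algorithm $j$. Values carry their layer index, which selects the operator.

One application of Theorem 1 gives every node its supernode's identifier (the least identifier in it) and its first aggregate. Neighbors exchange these locally. Each edge computes its proposals and passes them to its endpoints. Each node combines the proposals it received, and a second application of Theorem 1 completes the round. Oracle calls are answered by Lemma 4.2. ∎

### 4.4 Solving Batches

*Proof of Theorem 3.* Apply Theorem 2 to the following Minor-Aggregation algorithms.

- Connectivity takes $O(1)$ rounds: contract $H_j$ and count the nodes of each supernode.
- Borůvka's algorithm finds an MST in $O(\log n)$ rounds, and $O(1)$ further rounds sum its weight.
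- The exact minimum cut value can be computed in $\tilde O(1)$ rounds with high probability [GZ22]. Since $k\le n^{O(1)}$, a union bound covers the batch.
- Single-source distances can be $(1+\varepsilon)$-approximated deterministically with $\tilde O(1/\varepsilon^2)$ rounds and Euler oracle calls [RGHZL22; see CHLS24, Lemma 8.1]. The same bound holds for a source set, by adding a virtual super-source [GZ22, Section 4.1]. ∎

## 5 Lower Bounds

### 5.1 Preliminaries

In the disjointness problem, Alice holds $x\in\{0,1\}^N$, Bob holds $y\in\{0,1\}^N$, and one specified party must decide whether $x_i=y_i=1$ for some $i$. This needs $\Omega(N)$ bits for success probability $2/3$, even with public randomness [Raz92].

The following simulation adapts an argument of [KS20].

**Lemma 5.1.** *Let $Z\subseteq V$. Suppose Alice knows the initial states of $B_\rho(Z)$ and Bob knows those of $V\setminus B_1(Z)$. If $2\tau+1\le\rho$, they can simulate a $\tau$-round algorithm using public randomness and $O(\tau\,c(B_\rho(Z))\log^2n)$ bits. Alice learns the outputs in $B_{\rho-\tau}(Z)$, and Bob learns all other outputs.*

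*Proof.* We maintain that after round $i$, Alice knows the states in $B_{\rho-i}(Z)$ and Bob knows the states outside $B_{1+i}(Z)$. For $i\le\tau$, we have $1+i\le\rho-i$, so these sets cover $V$.

In round $i+1$, Alice reports the global messages sent from $B_{1+i}(Z)$. Bob then knows all global messages of the round, and reports those delivered to $B_\rho(Z)$. This costs $O(\log^2n)$ bits per port of $B_\rho(Z)$. Each party's set shrinks by one hop, so it also knows all local messages into its new set. ∎

### 5.2 A Gadget in Every Graph

We use exponential shifts [MPX13], keeping only nodes with a clear winner, as in [EN16]. The required fact from those papers is the following. If $\delta_u$ are independent exponential variables of rate $\beta$ and $h_u$ are fixed numbers, then the two largest values of $\delta_u-h_u$ differ by at most $g$ with probability at most $1-e^{-\beta g}\le\beta g$.

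**Lemma 5.2 (Gadget).** *Let $t=\mathcal{LQ}_k-1$ and $\rho=\lfloor t/(200\ln n)\rfloor$, and assume $\rho\ge3$. There are an integer $\mu\ge1$, a set $Z\subseteq V$, a spanning forest $F$ of $G$ whose trees are $F_{\rm in},F_{\rm out},F_1,\dots,F_\mu$, and edges $a_i,b_i$ for $i\in[\mu]$, such that:*

1. *$a_i$ joins $F_{\rm in}$ to $F_i$ and has both endpoints in $B_1(Z)$;*
2. *$b_i$ joins $F_i$ to $F_{\rm out}$ and has both endpoints outside $B_\rho(Z)$;*
3. *$c(B_\rho(Z))<2k\mu/t$.*

*Proof.* Since $t<\mathcal{LQ}_k$, there is a $t$-escaping set $A$ with $c(B_t(A))<k|A|/t$. Truncate its paths at distance $\lfloor t/2\rfloor$.

**Cores.** Draw independent exponential variables $\delta_u$ of rate $1/(16\rho)$ for $u\in V$. Put $f_u(v)=\delta_u-\operatorname{hop}(u,v)$, and define the *core*
$$K_u=\{v:\ f_u(v)>f_{u'}(v)+2\rho\text{ for all }u'\ne u\}.$$
Nonempty cores have three properties.

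- They induce connected subgraphs. A step toward $u$ increases $f_u$ by one and every other $f_{u'}$ by at most one.
- They are more than $2\rho$ hops apart. The function $f_u-f_{u'}$ changes by at most two per hop, exceeds $2\rho$ on $K_u$, and is below $-2\rho$ on $K_{u'}$.
- Every $v\in K_u$ is within $\delta_u$ hops of $u$, since $f_u(v)\ge f_v(v)\ge0$.

A fixed node lies in no core with probability at most $1/8$. So a fixed path has an endpoint outside the cores with probability at most $1/4$. By Markov's inequality, this happens to at least half of the paths with probability at most $1/2$. Also, some $\delta_u$ exceeds $32\rho\ln n\le0.16t$ with probability at most $1/n\le1/3$.

Fix an outcome in which neither event occurs. Every core has weak diameter at most $0.32t<\lfloor t/2\rfloor$. Hence at least $|A|/2$ paths start and end in different cores.

**Links.** From each of these paths, take one subpath that joins two different cores and whose interior avoids all cores. Call it a *link*. Links are node-disjoint, and each has more than $2\rho$ edges. Let $M$ be the multigraph whose edges are the links and whose vertices are the cores they touch.

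For a core $K$ of $M$, we have $B_\rho(K)\subseteq B_t(A)$, because $t/2+0.32t+\rho\le t$. The sets $B_\rho(K)$ are pairwise disjoint.

**Choosing a core.** Fix a rooted spanning tree in each component of $M$. The two ends of a link cannot each be an ancestor of the other. Charge the link to an end that is not an ancestor of the other end. Let $\mu_K$ be the number of links charged to $K$. Then
$$\sum_K c(B_\rho(K))\le c(B_t(A))<\frac{k|A|}{t}\le\frac{2k}{t}\sum_K\mu_K.$$
Therefore some core $Z$ satisfies property 3 with $\mu=\mu_Z$. The inequality is strict, so $\mu\ge1$.

**The forest.** Let $V_{\rm in}$ be the union of the cores in the subtree rooted at $Z$ and the tree links between them. Let $V_{\rm out}$ be the union of the other cores in that component of $M$ and the tree links between those. These sets are disjoint, and each induces a connected subgraph.

Each of the $\mu$ links charged to $Z$ runs from $Z$ to $V_{\rm out}$, and its interior avoids both sets. Let $a_i$ and $b_i$ be the first and last edges of the $i$th such link. Start $F$ with spanning trees of $V_{\rm in}$ and $V_{\rm out}$ and the $\mu$ link interiors. Attach the remaining nodes one at a time to an adjacent tree.

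Property 1 is immediate. One endpoint of $b_i$ lies in a core other than $Z$, so both its endpoints are at least $2\rho$ hops from $Z$. This gives property 2. ∎

### 5.3 Universal Lower Bounds for Batches

*Proof of Theorem 4.* We may take $\alpha$ to be an integer. Define $t$ and $\rho$ as in Lemma 5.2. If $\rho<3$, then $\mathcal{LQ}_k=O(\log n)$ and there is nothing to prove. Consider a $\tau$-round algorithm. If $2\tau+1>\rho$, we are also done.

Otherwise, take the gadget and fix nodes $s\in F_{\rm in}$ and $s'\in F_{\rm out}$. Give Alice and Bob the inputs $x,y\in\{0,1\}^{k\times\mu}$. In each reduction below, $x$ affects only nodes in $B_1(Z)$, and $y$ affects only nodes outside $B_\rho(Z)$. Thus Lemma 5.1 applies.

**Task 1.** Let
$$H_j=F\cup\{a_i:x_{ji}=1\}\cup\{b_i:y_{ji}=1\}.$$
The nodes $s$ and $s'$ are connected in $H_j$ exactly when $x_{ji}=y_{ji}=1$ for some $i$. Give weight 1 to the edges of $H_j$ and weight $\alpha n$ to all others. The distance from $s$ to $s'$ is less than $n$ if they are connected in $H_j$, and at least $\alpha n$ otherwise. With source $s$, the $k$ outputs of $s'$ decide disjointness.

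**Task 2.** Let $p_i$ and $q_i$ be the endpoints of $a_i$ and $b_i$ in $F_i$. Give weight 1 to the edges of $F$ and weight $\alpha n$ to all others. Put $S_j=\{s'\}\cup\{q_i:y_{ji}=1\}$. The distance from $p_i$ to $S_j$ is less than $n$ if $y_{ji}=1$, and at least $\alpha n$ otherwise. So Alice learns $y$.

**Task 3.** If $\mu=1$, then $H_j$ is connected exactly when $x_{j1}=y_{j1}=1$. If $\mu\ge2$, use instead
$$H_j=F\cup\{a_1,b_1\}\cup\{a_i:x_{ji}=0\}\cup\{b_i:y_{ji}=0\}.$$
This graph is disconnected exactly when $x_{ji}=y_{ji}=1$ for some $i\ge2$. In both cases, the connectivity answers decide disjointness on at least $k\mu/2$ coordinates.

For MST, give weight 1 to the edges of $H_j$ and weight $\alpha n$ to all others. The optimum is $n-1$ if $H_j$ is connected, and at least $\alpha n$ otherwise.

For minimum cut, give weight $\alpha n^2$ to the edges of $H_j$ and weight 1 to all others. The optimum is at least $\alpha n^2$ if $H_j$ is connected, and less than $n^2$ otherwise.

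**Task 4.** Let $\hat G$ consist of $k$ copies of $F$. The copy $(q_i,j)$ holds $y_{ji}$, and all other copies hold 0. The outputs of the nodes $p_i$ reveal $y$ to Alice.

In every case, the simulation must use $\Omega(k\mu)$ bits. By property 3 of the gadget, it uses $O(\tau k\mu\log^2n/t)$ bits. Hence $\tau=\Omega(t/\log^2n)$. ∎

## 6 Shortest Paths with Multiple Sources on Grids

We encode a bipartite graph in the distances, as Kuhn and Schneider [KS22] do on a specially constructed network. Here the encoding must fit inside the grid.

*Proof of Theorem 6.* Theorem 3 and Lemma 3.3 give $\tilde O(\sqrt k)$ rounds. Broadcasting all $O(n)$ edges and the sources takes $\tilde O(\mathcal{NQ}_n)=\tilde O(n^{1/(d+1)})$ rounds [CHLS24, Theorems 1 and 16]. This proves the upper bound.

For the lower bound, let $h=\lfloor\eta\min\{\sqrt k,n^{1/(d+1)}\}\rfloor$ for a small constant $\eta=\eta(d)>0$. We may assume that $h$ exceeds a sufficiently large constant. Put $b=2h+1$, and tile a subgrid with $\lfloor m/b\rfloor^d$ cubes of side $b$. Visit the cubes in snake order, row by row. All but at most two cubes in each row are *straight*, meaning that they are entered and left through opposite faces.

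**Strands.** We route $h^{d-1}$ disjoint paths, called *strands*, through the cubes in this order. Use coordinates $\{0,\dots,2h\}^d$ within a cube. The strands cross a face at the points whose coordinates along that face are all odd.

In straight cubes, and in the first and last cube, the strands are parallel lines. In any other cube, reflect and permute the coordinates so that they enter at $z_1=0$ and leave at $z_2=0$. This preserves parity. Route the strand entering at $(0,i,z')$ to $(i,i,z')$ and then to $(i,0,z')$. These routes are disjoint, since $z'$ and $\max\{z_1,z_2\}=i$ identify the route.

**Sheets.** In a straight cube, take one of the $b$ cross-sections perpendicular to the strands, and remove the strand nodes. Call the remainder a *sheet*. It consists of the points with at least one even coordinate within the cross-section. Since $d-1\ge2$, it is connected. It is adjacent to every strand.

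Let $Z$ be the first cube and let $\rho=b$. Discard the sheets in the $O(1)$ cubes that meet $B_\rho(Z)$. There remain $\Omega(n/h^{d-1})$ sheets, which is at least $h^2$ when $\eta$ is small. Select $h^2\le k$ of them and place one source in each. Place the other sources arbitrarily.

**Weights.** Choose an integer $W=O(n)$ with $\alpha(W+n)<3W$. Edges along strands and within selected sheets get weight 1. For each pair of a strand and a selected sheet, choose one edge joining them. Bob holds one bit per pair, and gives that edge weight $W$ if the bit is 1 and weight $3W$ otherwise. All remaining edges get weight $3W$.

If a bit is 1, the distance from the start of the strand to the sheet's source is at most $W+n$. If it is 0, every path between them uses an edge of weight $3W$ or at least three edges of weight $W$. This is because edges of weight $W$ always join a strand to a sheet.

The outputs in $Z$ therefore reveal all $h^{d+1}$ of Bob's bits, which requires $\Omega(h^{d+1})$ bits of communication. Since $|B_\rho(Z)|=O(h^d)$, Lemma 5.1 shows that either $2\tau+1>\rho$ or $\tau h^d\log^2n=\Omega(h^{d+1})$. In both cases, $\tau=\Omega(h/\log^2n)$. ∎

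## References

- [AHKSS20] J. Augustine, K. Hinnenthal, F. Kuhn, C. Scheideler, P. Schneider. Shortest paths in a hybrid network model. SODA 2020.
- [ALHZG22] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.
- [AV84] M. Atallah, U. Vishkin. Finding Euler tours in parallel. JCSS, 1984.
- [CHLS24] Y.-J. Chang, O. Hecht, D. Leitersdorf, P. Schneider. Universally optimal information dissemination and shortest paths in the HYBRID distributed model. PODC 2024. Statement numbers refer to arXiv:2311.09548.
- [DHK+12] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. SIAM J. Comput., 2012.
- [EN16] M. Elkin, O. Neiman. Distributed strong diameter network decomposition. PODC 2016.
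- [FHS20] M. Feldmann, K. Hinnenthal, C. Scheideler. Fast hybrid network algorithms for shortest paths in sparse graphs. arXiv:2007.01191.
- [FLMS12] F. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. FOCS 2012.
- [Fre87] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. SIAM J. Comput., 1987.
- [GH16] M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: low-congestion shortcuts, MST, and min-cut. SODA 2016.
- [GZ22] M. Ghaffari, G. Zuzic. Universally-optimal distributed exact min-cut. arXiv:2205.14967.
- [HKI26] S. Hiraoka, N. Kitamura, T. Izumi. Improved (minimum) spanning tree construction in the HYBRID model. arXiv:2611.27145.
- [HWZ21] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021.
- [KS20] F. Kuhn, P. Schneider. Computing shortest paths and diameter in the hybrid network model. arXiv:2006.08408.
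- [KS22] F. Kuhn, P. Schneider. Routing schemes and distance oracles in the hybrid model. arXiv:2202.06624.
- [Lei92] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures.* Morgan Kaufmann, 1992.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
- [RG20] V. Rozhoň, M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.
- [RGHZL22] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected (1+ε)-shortest paths via minor-aggregates. arXiv:2204.05874.
- [RS86] N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. J. Combin. Theory Ser. B, 1986.
- [SV82] Y. Shiloach, U. Vishkin. An O(log n) parallel connectivity algorithm. J. Algorithms, 1982.
- [ZGYHS22] G. Zuzic, G. Goranci, M. Ye, B. Haeupler, X. Sun. Universally-optimal distributed shortest paths and transshipment via graph-based ℓ₁-oblivious routing. SODA 2022.
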